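# The price of a weak excessive bias restriction in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear regression, confidence balls of oracle size exist under an excessive bias restriction (EBR) whose penalty constant $\tau$ is large. We determine what the restriction delivers when $0<\tau<2$. For every design satisfying a sparse Riesz condition, with $p$ possibly any power of $n$, we construct a ball that covers on the EBR class and whose squared radius has an explicit exponent as a function of the oracle rate. This exponent cannot be improved for orthogonal or Gaussian designs. Oracle size is attained above a critical oracle rate, and a power of $p$ is lost below it. The exponent comes from an obstacle problem in the complex plane, which we solve by means of one linear integral equation.

*Key words and phrases.* Confidence ball, coverage, excessive bias restriction, obstacle problem, oracle rate.

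## 1. Introduction

A confidence ball for the mean of a high-dimensional linear model cannot both cover at every parameter and shrink at the rate at which sparse parameters can be estimated [Li [15], Nickl and van de Geer [17]]. Belitser and Ghosal [4] describe two compromises. One may keep all parameters and accept a squared radius of order $r^2(\theta)+\sqrt n$, where $r(\theta)$ is the oracle rate (their Remark 5). Alternatively, one may keep the order $r^2(\theta)$ and require coverage only under an *excessive bias restriction* (their Theorem 2).

The restriction refers to an oracle that pays $\tau\log(ep/k)$ for each of its $k$ predictors. It becomes void as $\tau\downarrow0$, but the coverage theorem of [4] needs $\tau>120$. For normal means, related conditions were introduced by Belitser and Nurushev [5]. They are known to suffice when the significant coordinates exceed $\sqrt{2\log(p/k)}$ by a fixed factor larger than one, which corresponds to $\tau>2$ [van der Pas et al. [21], Castillo and Szabó [8]]. It is shown in [8] that this factor cannot tend to zero.

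In this paper we ask what lies between the two compromises: *how small can a confidence ball be if it must cover on the EBR class with a fixed $\tau<2$?* The predictors kept by the oracle may now be too weak to be identified. A ball, however, only needs to know how much signal has been missed.

The answer is a function $A$ and a critical level $b^*\in(0,1/2)$, both depending only on $\tau$. Let the design have rank $p^\gamma$, and let $r^2(\theta)=p^b$. For $b>\min(b^*,\gamma/2)$, oracle size is attainable. For smaller $b$, the optimal squared radius is $p^{\min(A(b),\gamma/2)+o(1)}$, where $A(b)>b$. The critical level joins the two compromises:
$$b^*=\tfrac12-\tfrac{\pi}{16}\tau+o(\tau)\quad(\tau\downarrow0),\qquad b^*\sim\tfrac{\pi^2}{32}(2-\tau)^2\quad(\tau\uparrow2).\tag{1.1}$$
The upper bound holds for all designs whose sparse eigenvalues stay between two positive constants. Although the exponent is sensitive to the constant $\tau$, it does not depend on these two constants. The lower bound holds for orthogonal and Gaussian designs.

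Section 2 states the results, Section 3 discusses them and earlier work, and Section 4 contains the proofs.

## 2. Setup and main results

### 2.1. Notation and conventions

We observe $Y=\mathrm X\theta+\varepsilon$, where $\mathrm X$ is $n\times p$ and $\varepsilon\sim\mathrm N_n(0,\mathrm I)$; the known noise level has been scaled to one. Let $\mathrm H_I$ be the projection onto the span of the columns indexed by $I$, and let $s(\theta)$ be the number of nonzero coordinates of $\theta$. Put
$$L=\log p,\qquad \Lambda(k)=k\log(ep/k).$$
Limits are taken as $p\to\infty$, and $c,C$ are positive constants free of $p$ and $\theta$. We write $Z$ for a standard normal variable, $\phi$ for its density, and $\phi_v=\phi(\cdot-v)$.

As in [4], a *$\tau$-oracle* $I_o$ minimizes $\|(\mathrm I-\mathrm H_I)\mathrm X\theta\|^2+\tau\Lambda(|I|)$ over nonempty $I$, and $r^2(\theta)$ is the minimum for $\tau=1$. The EBR class is
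$$\Theta_{\rm eb}(t,\tau)=\{\theta:\|(\mathrm I-\mathrm H_{I_o})\mathrm X\theta\|^2\le t\Lambda(|I_o|)\}.$$
On this class, $r^2(\theta)\le(1+t)\Lambda(|I_o|)$.

We use one fact from [4, Theorems 1 and 2]. For every design and every $\theta$, their empirical Bayes model selection estimator $\hat\theta$, supported on $\hat I$, satisfies
$$\|\mathrm X\hat\theta-\mathrm X\theta\|^2+\Lambda(|\hat I|)\le C_\epsilon r^2(\theta)\quad\text{with probability at least }1-\epsilon.\tag{2.1}$$

Rescaling columns does not change the problem. Our design assumption is the sparse Riesz condition of Zhang and Huang [22].

**Condition (D).** The columns have unit length and $\operatorname{rank}(\mathrm X)\le p^{\gamma+o(1)}$ for some $\gamma\in(0,1]$. There are $\kappa\ge1$ and $\gamma'>\gamma/2$ such that
$$\kappa^{-1}\|\theta\|^2\le\|\mathrm X\theta\|^2\le\kappa\|\theta\|^2\quad\text{whenever }s(\theta)\le p^{\gamma'}.$$

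### 2.2. The radius exponent

Let $0<b<1/2$. Call a subharmonic function $U$ on $\mathbb C$ *admissible for $b$* if, for all $z=x+iy$,
$$U(z)\le\frac{|z|^2}2+b-\frac12,\qquad U(z)\le\frac{y^2+b}2,\qquad U(x)\le0.\tag{2.2}$$
These constraints describe the possible growth of $F(v)=\mathrm Ef(v+Z)$ on the scale $|F(z\sqrt L)|\approx p^{U(z)}$. The first two correspond to a standard deviation of at most $p^b$ for a sum of $p$ terms $f(\theta_i+Z_i)$ with $s(\theta)\le p^b$. The third says that each term has bounded mean.

Let $K(s)=s\coth s$. For $\ell>0$, consider the equation
$$u_\ell(s)=1+\frac1{\pi^2}\int_{-\ell}^{\ell}[K(s-v)-K(v)]\,u_\ell(v)\,dv,\qquad s\in\mathbb R.\tag{2.3}$$

**THEOREM 1 (Extremal function).** *Equation (2.3) has a unique even continuous solution, which is positive. Let $u$ be the positive multiple of $u_\ell$, and $b$ the number, determined by*
$$b=\Big(\frac1\pi\int_{-\ell}^\ell u\Big)^2=1-2u(\ell)^2.$$
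*As $\ell$ ranges over $(0,\infty)$, the range of $b$ is $(0,1/2)$. There is a largest function $U_b$ admissible for $b$. On $[0,\infty)$ it is continuous and nondecreasing, and it vanishes exactly on $[\mu(b),\infty)$, where*
$$\mu(b)=2u(0)-\frac4{\pi^2}\int_{-\ell}^\ell\frac{s\,u(s)}{\sinh2s}\,ds.\tag{2.4}$$
*On $[0,u(0)]$ it equals $x^2/2+b-1/2$. On $(u(0),\mu(b))$ it is given by $U_b(z(\zeta))=-\int_\zeta^{\pi/2}g\,dz$ for $0<\zeta<\pi/2$, where $z=h-g$ and*
$$g(\zeta)=\frac1\pi\int_{-\ell}^\ell\cot(\zeta-is)u(s)\,ds,\qquad h(\zeta)=2u(0)+\frac2{\pi^2}\int_{-\ell}^\ell[K(s+i\zeta)-K(s)]u(s)\,ds.$$

**COROLLARY 1 (Critical level and exponent).** *Let $0<\tau<2$.*

(i) *The function $\mu(b)^2/(1-2b)$ is continuous and nonincreasing, with limits $2$ at $b=0$ and $4/\pi$ at $b=1/2$. The equation $\mu(b)^2=\tau(1-b)$ has a unique root $b^*$, which satisfies (1.1) and*
$$\frac{4-\pi\tau}{8-\pi\tau}\le b^*\le\frac{2-\tau}{4-\tau}.$$

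(ii) *For $0<b<1/2$, the function*
$$\psi_b(a)=a-b+U_b\big(\sqrt{\tau(1-a)}\big),\qquad0\le a\le1,\tag{2.5}$$
*increases with slope at least $1-\tau/2$ and has a unique zero $A(b)$. Put $A(b)=b$ for $b\ge1/2$. Then $A$ is nondecreasing and $2/(2-\tau)$-Lipschitz. Moreover, $b<A(b)\le b^*$ for $b<b^*$, and $A(b)=b$ for $b\ge b^*$.*

### 2.3. Uncertainty quantification

Define
$$\bar b=\min(b^*,\gamma/2),\qquad\bar A(b)=\min(A(b),\bar b).$$
Confidence balls may use auxiliary randomization.

**THEOREM 2 (Coverage and size).** *Assume* (D). *Let $0<\tau<2$, $t\ge0$ and $\epsilon,\eta>0$. There are a constant $C$ and a ball $B$ with radius $\hat\rho$ such that, for all large $p$,*
$$\sup_{\theta\in\Theta_{\rm eb}(t,\tau)}\mathrm P_\theta(\mathrm X\theta\notin B)\le\epsilon,\qquad\sup_{b>0}\ \sup_{r^2(\theta)\le p^b}\mathrm P_\theta\big(\hat\rho^2>Cr^2(\theta)+p^{\bar A(b)+\eta}\big)\le\epsilon.$$

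In particular, the ball has oracle size whenever $r^2(\theta)\ge p^{\bar b+\eta}$. For $b<\bar b$ we have $\bar A(b)>b$, and this loss is unavoidable.

**THEOREM 3 (Optimality).** *Let $\mathrm X$ have orthonormal columns, with $\gamma=1$, or independent $\mathrm N(0,1/n)$ entries, with $n=p^{\gamma+o(1)}$ and $0<\gamma\le1$. Let $0<\tau<2$, $0<b<\bar b$ and $\epsilon,\eta>0$. The following holds for all large $p$ in the first case, and with probability tending to one over $\mathrm X$ in the second. Every ball with coverage at least $1-\epsilon$ on $\Theta_{\rm eb}(0,\tau)$ has a radius $\hat\rho$ satisfying*
$$\sup_{r^2(\theta)\le p^b}\mathrm P_\theta\big(\hat\rho^2>p^{\bar A(b)-\eta}\big)\ge1-2\epsilon.$$

**REMARK 1.** If $kL=o(n)$, then with probability tending to one a Gaussian design satisfies $\|\mathrm X\theta\|=(1+o(1))\|\theta\|$ uniformly over $s(\theta)\le k$ [Baraniuk et al. [3]]. Thus Theorem 2 applies to both designs in Theorem 3.

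**REMARK 2.** The upper bound holds for every $t$, and the lower bound already for $t=0$. Of the two structural parameters of the EBR, only $\tau$ affects the exponent.

## 3. Discussion

*When the restriction helps.* Consider a Gaussian design with $\gamma<1$. The term $\sqrt n$ in the unrestricted bound $r^2(\theta)+\sqrt n$ can be replaced by a smaller power of $n$ if and only if
$$\tau>\frac{\mu(\gamma/2)^2}{1-\gamma/2}.$$
For $p=n^2$, a numerical evaluation of (2.3) and (2.4) puts this threshold near $0.95$. For $\gamma=1$, every $\tau>0$ gives a polynomial gain.

*Detection does not give the critical level.* As $b\downarrow0$, the bounds (4.2) and (4.3) below show that $U_b(x)$ tends to $(x^2-1)/2$ for $0\le x\le1/\sqrt2$, and to $-(\sqrt2-x)_+^2/2$ for larger $x$. The equation $\psi_b(a)=0$ then becomes the detection boundary of Ingster [11] and Donoho and Jin [9]. This gives $A(0+)\sim(2-\tau)^2/16$ as $\tau\uparrow2$, which is smaller than $b^*$ by the factor $\pi^2/2$. The harder parameters contain a few strong effects that mask the many weak ones.

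*Relation to the literature.* The detection boundary was extended to Gaussian and weakly correlated designs in [1, 12]. Meinshausen and Rice [16] bound the number of nonzero means from below, and their consistency region corresponds to the upper bound $(2-\tau)/(4-\tau)$ for $b^*$. Cai, Jin and Low [6] reach the detection boundary when all nonzero means are equal. Tests of composite hypotheses on sparsity and on norms are studied by Carpentier and Verzelen [7] and Kania et al. [13], with separation rates determined up to constants or logarithms. Such rates do not determine $A$, since a constant factor in signal strength changes the exponent.

*Sources of the methods.* Estimating the loss of a pilot estimator from independent data is standard; see Robins and van der Vaart [20]. The duality between unbiased estimation and pairs of priors follows Lepski et al. [14] and Polyanskiy and Wu [19], the latter of whom also use complex analysis. The proof of Theorem 1 is an instance of the hodograph method for free boundaries [18]. Lemma 2 combines Maurey's sampling argument with the idea of containers [2].

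*Limitations.* Below the critical level, the radius is determined only up to $p^{o(1)}$. We do not claim the lower bound for every design satisfying (D), nor the upper bound for designs violating it. The procedure is not computationally efficient.

## 4. Proofs

### 4.1. The extremal function

**PROOF OF THEOREM 1.** *The integral equation.* The function $K$ is even and strictly convex. The expansion $K(s)=|s|+2|s|\sum_{j\ge1}e^{-2j|s|}$ gives
$$\int_{\mathbb R}K''(s)e^{\lambda s}ds=2\lambda^2\sum_{j\in\mathbb Z}\frac1{(2j-\lambda)^2}=\frac{\pi^2\lambda^2}{2\sin^2(\pi\lambda/2)},\qquad|\operatorname{Re}\lambda|<2.\tag{4.1}$$
On even functions, the integral operator $T_\ell$ in (2.3) has the nonnegative kernel $\pi^{-2}[K(s-v)+K(s+v)-2K(v)]$, $0\le v\le\ell$. By (4.1),
$$T_\infty\cosh(\cdot/2)=\cosh(\cdot/2)-1.$$
Hence $T_\ell$ is a contraction for the norm $\sup_{[0,\ell]}|f(s)|/\cosh(s/2)$. The solution $u_\ell=\sum_{j\ge0}T_\ell^j1$ is continuous and nondecreasing in $\ell$. It satisfies $1\le u_\ell(s)\le\cosh(s/2)$ and $u_\ell''>0$.

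*A conformal map.* Put $x_1=u(0)$ and $x_2=2u(\ell)=\sqrt{2(1-b)}$. Let $\mu$ denote the right side of (2.4), so that $\mu<x_2$. Consider $g,h,z$ on the half-strip
$$\mathbb D=\{0<\operatorname{Re}\zeta<\pi/2,\ \operatorname{Im}\zeta>0\}.$$
Using $K(s+i\zeta)=(\zeta-is)\cot(\zeta-is)$ and the Plemelj formula, we find the following boundary behavior.

(a) On $(0,\pi/2)$, the functions $h,z$ are real and $g>0$. Also $z(0)=x_1$ and $z(\pi/2)=\mu$.

(b) At $\zeta=\pi/2+i\sigma$, $z$ is real and $g=-i\pi^{-1}\int_{-\ell}^\ell\tanh(\sigma-s)u(s)\,ds$, so $\operatorname{Im}g\le0$.

(c) At $\zeta=i\sigma$, we have $h=2u(\sigma)$. Put $y(\sigma)=\pi^{-1}\,\mathrm{p.v.}\!\int_{-\ell}^\ell\coth(\sigma-s)u(s)\,ds$. For $\sigma<\ell$, $z=u(\sigma)+iy(\sigma)$ and $g=\bar z$. For $\sigma>\ell$, $z=2u(\sigma)+iy(\sigma)$ and $g=-iy(\sigma)$.

(d) As $\zeta\to i\ell$, we have $g=i\pi^{-1}u(\ell)\log(\zeta-i\ell)+O(1)$ and $h\to x_2$, so $\operatorname{Im}z\to+\infty$. As $\operatorname{Im}\zeta\to\infty$, we have $g\to-i\sqrt b$ and $\operatorname{Re}z\to+\infty$, while $\operatorname{Im}h$ stays bounded.

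Since $u$ increases strictly to infinity, the two curves in (c) are graphs $\Gamma_1$ over $[x_1,x_2/2)$ and $\Gamma_2$ over $(x_2,\infty)$ of a function $\mathcal Y$. Set $\mathcal Y=0$ on $[0,x_1]$ and $\mathcal Y=\infty$ on $[x_2/2,x_2]$.

The image of $\partial\mathbb D$ runs out along the real axis and returns along these graphs. Its winding number about $x+iy$ is $1$ if $0<y<\mathcal Y(x)$, is $-1$ if $\mathcal Y(x)<y<0$, and is $0$ at other points off the curve. The argument principle excludes $-1$. Thus $\mathcal Y\ge0$, and the open map $z$ is a bijection of $\mathbb D$ onto
$$\Omega^+=\{x>x_1,\ 0<y<\mathcal Y(x)\}.$$
This set is connected and $y(\sigma)$ is analytic, so $\mathcal Y>0$ on $(x_1,\infty)$. By reflection, $z$ is increasing along the sides (a) and (b), whose images are $(x_1,\mu)$ and $(\mu,\infty)$.

*The function $U$.* On $\Omega^+$ define $U(z(\zeta))=\operatorname{Re}\int_{\pi/2}^\zeta g\,dz$, so that $U_x-iU_y=g$. By (a) and (b), $U$ increases strictly on $(x_1,\mu)$, while $U=0$ and $U_y\ge0$ on $[\mu,\infty)$. By (c), $U=|z|^2/2+c_1$ on $\Gamma_1$ and $U=y^2/2+c_2$ on $\Gamma_2$, with matching gradients.

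As $x\to\infty$, both $\mathcal Y$ and $U_y$ tend to $\sqrt b$, which gives $c_2=b/2$. To find $c_1$, put $V=U-y^2/2$. Then
$$V_x=\operatorname{Re}h-x,\qquad V_y=-\operatorname{Im}h.$$
Integrate $V_x$ from $\Gamma_1$ to $\Gamma_2$ at a height tending to infinity. By (d),
$$c_2-(c_1+x_2^2/8)=\int_{x_2/2}^{x_2}(x_2-x)\,dx=x_2^2/8,$$
so $c_1=b-1/2$.

Extend $U$ to the rest of the first quadrant by $|z|^2/2+b-1/2$ for $x<x_2/2$, and by $(y^2+b)/2$ for $x>x_2$. Then extend it evenly in $x$ and $y$. The result is $C^1$ off the real rays $|x|\ge\mu$, with Laplacian $0$, $1$ or $2$. The jump of $U_y$ across the rays is nonnegative. Hence $U$ is subharmonic. It is nonpositive on $\mathbb R$, and $U(0)<0$ shows that $b<1/2$.

The bounded harmonic function $\operatorname{Im}h$ is nonpositive on $\partial\mathbb D$, so $V_y\ge0$ in $\Omega^+$. Comparing $V(x,y)$ with its limit as $y\uparrow\mathcal Y(x)$ gives
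$$U(z)\le\frac{y^2}2+q(x),\qquad q(x)=\begin{cases}x^2/2+b-1/2,&|x|\le x_2/2,\\ b/2-(x_2-|x|)_+^2/2,&|x|>x_2/2.\end{cases}\tag{4.2}$$
Since $q(x)\le\min(x^2/2+b-1/2,\,b/2)$, the function $U$ is admissible. We also obtain $V\ge b-1/2$. Finally, $|\nabla U|\le C(1+|z|)$, because $\operatorname{Re}g$ and $\operatorname{Im}h$ are bounded.

*Maximality and the range of $b$.* Let $\Omega$ be the union of $\Omega^+$, its complex conjugate and $(x_1,\mu)$. The function $U$ is harmonic on $\pm\Omega$, and elsewhere it equals one of the bounds in (2.2). If $\tilde U$ is admissible, then $\tilde U-U$ is subharmonic and bounded above on $\pm\Omega$, and nonpositive on the boundary. The Phragmén–Lindelöf principle gives $\tilde U\le U$.

The number $b$ is continuous in $\ell$ and tends to $0$ as $\ell\to0$. As $\ell\to\infty$, the bound $2\ell u(0)\le\int_{-\ell}^\ell u\le\pi$ gives $\mu\to0$. Since $0=U(\mu)\le\mu^2/2+b-1/2$, it follows that $b\to1/2$. ∎

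**PROOF OF COROLLARY 1.** The function $y^2/2+q(x)-b/2$ is admissible, so
$$U_b(x)\ge q(x)-b/2\ge-(x_2-|x|)_+^2/2.\tag{4.3}$$
For $0<\lambda<1$, the function $\lambda^2U_b(z/\lambda)-(1-\lambda^2)(1/2-b)$ is also admissible. Therefore
$$U_b(x)-U_b(\lambda x)\le(1-\lambda^2)\big(U_b(x)+\tfrac12-b\big)\le(1-\lambda^2)x^2/2.\tag{4.4}$$
This gives the slope of $\psi_b$. Note also that $\psi_b(0)<0<\psi_b(1)$.

Let $b<b'$. Then $U_b$ is admissible for $b'$, and $U_{b'}-(b'-b)$ is admissible for $b$. Thus $0\le\psi_b-\psi_{b'}\le b'-b$, and (ii) will follow from (i).

With $\lambda^2=(1-2b')/(1-2b)$, the function $\lambda^2U_b(z/\lambda)$ is admissible for $b'$. Hence $\mu(b')\le\lambda\mu(b)$, which is the asserted monotonicity. If $b_j\to b\in(0,1/2)$, the corresponding values $\ell_j$ stay in a compact subset of $(0,\infty)$. Formula (2.4) then gives continuity. As $\ell\to0$, we have $u_\ell=1+O(\ell^2)$ on $[-\ell,\ell]$ and $b\asymp\ell^2$, so
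$$\mu(b)=\sqrt{2(1-b)}-\tfrac2\pi\sqrt b+O(b).\tag{4.5}$$

As $\ell\to\infty$, $u_\ell$ increases to an even solution of $f''=\pi^{-2}K''*f$ with $f(0)=1$ and $f=O(e^{|s|/2})$. By (4.1), this equation has symbol $-\lambda^2\cos(\pi\lambda)/(2\sin^2(\pi\lambda/2))$. Its only zeros in $|\operatorname{Re}\lambda|\le1$ are simple zeros at $\pm1/2$. Split $f$ smoothly into parts supported on half-lines, take two-sided Laplace transforms and shift the inversion contour across this strip. The two residues give $f=\cosh(s/2)$.

By dominated convergence and analytic continuation from the imaginary axis, $h/u(0)\to2\cos(\zeta/2)$ locally uniformly in $|\operatorname{Re}\zeta|<\pi$. Since $\pi^{-1}\operatorname{Re}\cot(\zeta-is)$ is the Poisson kernel of the strip, $g/u(0)\to\cos(\zeta/2)-\sin(\zeta/2)$ boundedly on $(0,\pi/2)$. The identity $U_b(\mu)=0$ reads
$$\tfrac12-b=u(0)^2+\int_0^{\pi/2}gh'\,d\zeta.$$
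It follows that $(1/2-b)/u(0)^2\to\pi/4$, while $\mu/u(0)\to\sqrt2$. This gives the limit $4/\pi$. The statements about $b^*$ follow from this limit, the monotonicity and (4.5). ∎

### 4.2. Coverage and size

The first lemma turns $U_b$ into a statistic.

**LEMMA 1.** *Fix $0<b<1/2$, $0<\alpha<1$ and an integer $m\ge1$. For large $p$ there is a function $f$ such that $F(v)=\mathrm Ef(v+Z)$ is even and entire, and:*

(i) *$0\le F(v)\le Cv^2/L$ for real $v$, and $|F(z)|\le|z|^{2m}$ for $|z|\le1$;*

(ii) *$F(x\sqrt L)\ge p^{U_b(x)-\alpha}$ for $x\ge\alpha$, and $F(x\sqrt L)\ge1$ for $x\ge\mu(b)+\alpha$;*

(iii) *$\mathrm Ef(v+Z)^2\le p^{2b-1+3\alpha}+p^{b+3\alpha}F(v)$ for real $v$.*

**PROOF.** Take a large integer $N$, and put $\delta=\mu(b)/N$ and $\lambda=1-\delta$. Choose $\varsigma>0$ with $\lambda^2(1+6\varsigma)<1$. Let $Q(z)=LU_b(z/\sqrt L)$, so that $|\nabla Q|\le C(\sqrt L+|z|)$. Fix $\xi\in\{\delta,2\delta,\dots,N\delta\}$ and put $z_0=\xi\sqrt L$.

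Hörmander's theorem [10, Theorem 4.4.2] states that, for subharmonic $Q$, the equation $\bar\partial w=\omega$ has a solution with
$$\int|w|^2e^{-Q}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-Q}.$$
Apply it to $\omega=\bar\partial\chi/(z-z_0)$, where $\chi$ is a fixed smooth cutoff translated to $z_0$, equal to one near $z_0$ and supported within distance one of it. Then $\Phi=\chi-(z-z_0)w$ is entire and $\Phi(z_0)=1$. The mean value inequality on discs of radius $1/(\sqrt L+|z|)$ gives
$$|\Phi(z)|^2\le p^{o(1)}(1+|z|)^8e^{Q(z)-Q(z_0)}.$$

Put $\Psi(z)=\Phi(z)\overline{\Phi(\bar z)}e^{-\varsigma(z-z_0)^2}$, which is nonnegative on $\mathbb R$. Define
$$F_\xi(z)=c_\xi\int_0^zs^{2m-1}[\Psi(s)+\Psi(-s)]\,ds,$$
normalized by $F_\xi((\xi+\delta)\sqrt L)=p^{U_b(\xi)}$. By Cauchy's estimate, $\Psi\ge1/2$ on an interval of length $p^{-o(1)}$ about $z_0$. Hence $c_\xi\le p^{U_b(\xi)+o(1)}$, and
$$|F_\xi'(z)|\le p^{o(1)}|z|^{2m-1}(1+|z|)^8\exp\{Q(z)+\varsigma y^2-\varsigma(|x|-z_0)^2\}.$$
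Since $Q\le0$ on $\mathbb R$, we get $F_\xi\le2$ on $\mathbb R$, and $F_\xi(v)\le v^2/L$ for $|v|\le z_0/2$.

Let $F(z)=\sum_\xi F_\xi(\lambda z)$. Integrating along $0\to x\to x+iy$ and using (4.2), we obtain
$$|F(z)|^2\le p^{o(1)}\exp\{(1-c)y^2+2Lq(x/\sqrt L)\}.\tag{4.6}$$
These bounds and the Schwarz lemma give (i). For (ii), keep only the term with the largest $\xi\le\lambda x-\delta$. Each $F_\xi$ is nondecreasing on $[0,\infty)$, and $U_b$ is continuous and constant beyond $\mu(b)$. So (ii) holds when $N$ is large.

Set $f=\sum_jF^{(j)}(0)\mathrm{He}_j/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. Then $\mathrm Ef(v+Z)=F(v)$. Expanding instead about $v$, and using uniqueness of Gaussian convolution, gives
$$\mathrm Ef(v+Z)^2=\sum_{j\ge0}\frac{F^{(j)}(v)^2}{j!}=\frac1\pi\int_{\mathbb C}|F(v+z)|^2e^{-|z|^2}.\tag{4.7}$$
For $x,x'\ge0$, the definition of $q$ gives $2q(x')-(x'-x)^2\le b-(x_2-x)_+^2/2$. By (4.6) and (4.7),
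$$\mathrm Ef(x\sqrt L+Z)^2\le p^{b-(x_2-|x|)_+^2/2+o(1)}.$$
For $|x|\le\alpha$, this is at most $p^{2b-1+3\alpha}$. For $|x|>\alpha$, apply (4.3) and (ii). ∎

The next lemma handles correlation between predictors. A signal either has a large projection on one of a small family of models, or it has many large inner products with a fixed dictionary. In the second case, no factor depending on $\kappa$ is lost in the size of these inner products.

**LEMMA 2.** *Assume* (D), *and fix $0<\alpha<1/2$ and $\gamma''<\gamma'$. There are $\delta,c>0$ and, for large $p$:*

- *a family $\mathcal W$ of $O(p)$ unit vectors such that, for all $y\in\mathbb R^n$,*
$$\sum_{w\in\mathcal W'}\langle w,y\rangle^2\le C\|y\|^2\quad\text{whenever }\mathcal W'\subseteq\mathcal W,\ |\mathcal W'|\le p^{\gamma'};\tag{4.8}$$
- *for each $1\le k\le p^{\gamma''}$, a family $\mathcal U_k$ of index sets of size $O(k)$, with $\log|\mathcal U_k|\le\delta^2kL/100$.*

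*They have the following property. If $|I|=k$ and $\|\mathrm H_I\nu\|\ge x\sqrt{kL}$ with $3\alpha\le x\le2$, then one of the following holds:*

(a) *$\|\mathrm H_J\nu\|\ge\delta\sqrt{kL}$ for some $J\in\mathcal U_k$;*

(b) *$|\langle w,\nu\rangle|\ge(x-2\alpha)\sqrt L$ for at least $ck$ members of $\mathcal W$.*

**PROOF.** Choose $\delta$ small in terms of $\alpha$ and $\kappa$, and set
$$M=\lceil\kappa/\delta^2\rceil,\quad\rho=\frac{\delta^2}{2400M},\quad D=\lceil1/\rho\rceil,\quad d=\frac{\delta^2\rho^2}\kappa,\quad\epsilon_0^2=\frac{\rho d\delta^2}{4\kappa^3}.$$
Let $\mathrm G=\mathrm X'\mathrm X$. By (D),
$$\|\mathrm X_J'y\|^2\le\kappa\|y\|^2\quad\text{for }|J|\le p^{\gamma'}.\tag{4.9}$$
Join $i$ and $j$ by an edge if $|\mathrm G_{ij}|>\epsilon_0$. This graph has degrees at most $\kappa/\epsilon_0^2$.

*The two families.* For each connected set $B$ with $|B|\le D$, put into $\mathcal W$ a $\delta$-net of bounded size of the unit sphere of $\operatorname{col}(\mathrm X_B)$. Every column belongs to $O(1)$ such sets, and $\|\mathrm H_By\|^2\le\kappa\|\mathrm X_B'y\|^2$. Thus (4.9) gives (4.8), after splitting $\mathcal W'$ into boundedly many parts.

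Consider pairs $(J,\bar\beta)$ with $|J|\le6\rho k$, where $\bar\beta\in p^{-2}\mathbb Z^p$ is supported in $J$ and $\|\bar\beta\|\le\sqrt\kappa/\rho$. There are at most $p^{24\rho k}$ pairs. The *core* of a pair is
$$\Big\{i:|(\mathrm G\bar\beta)_i|>\delta/\sqrt k\ \text{ or }\ \sum_{j\in J}\mathrm G_{ij}^2>\rho d/2\Big\}.$$
It contains $J$, and it has size $O(k)$ by (4.9). The *container* of the pair is the set of vertices within distance $2D$ of the core. Let $\mathcal U_k$ consist of all unions of $M$ containers, with repetition allowed.

Call the components of the graph induced on $I$ *blocks*, and call a block *small* if it has at most $D$ elements. Let $\mathrm G^\times$ be the Gram matrix on $I$ with all within-block entries replaced by zero. Its entries are at most $\epsilon_0$ in absolute value, and its operator norm is at most $\kappa$.

*Claim.* If $\beta$ is supported in $I$ and $\|\beta\|^2\le\kappa$, there is a union $S(\beta)$ of small blocks such that $I\setminus S(\beta)$ lies in one container and $\|(\mathrm G^\times\beta)_{S(\beta)}\|\le4\delta$.

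To prove this, take $J=J_1\cup J_2\cup J_3$, where:

- $J_1=\{j:\beta_j^2>\kappa/(\rho k)\}$, so $|J_1|\le\rho k$.
- $J_2$ is a maximal subset of the large blocks whose mutual distances in the induced graph exceed $2D$. The balls of radius $D$ about its points are disjoint and have more than $D$ elements, so $|J_2|\le\rho k$.
- $J_3$ contains each element of $I$ independently with probability $\rho$.

Let $\tilde\beta$ equal $\beta$ on $J_1$ and $\rho^{-1}\beta\mathbb 1_{J_3}$ elsewhere. Round it toward zero to obtain $\bar\beta$. Let $S(\beta)$ be the union of the small blocks that miss the core. All other blocks lie in the container. For $i\in S(\beta)$, the block of $i$ misses $J$, so
$$|(\mathrm G^\times\bar\beta)_i|=|(\mathrm G\bar\beta)_i|\le\delta/\sqrt k.$$

Call $i\in I$ *light* if $\sum_j(\mathrm G^\times_{ij})^2\le d$, and *heavy* otherwise. For light $i$,
$$\mathrm E(\mathrm G^\times(\tilde\beta-\beta))_i^2\le\frac{d\kappa}{\rho^2k}=\frac{\delta^2}k.$$
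By Chebyshev's inequality, a heavy $i$ misses the core with probability at most $4\epsilon_0^2/(\rho d)=\delta^2/\kappa^3$. Since $\|\mathrm G^\times\beta\|^2\le\kappa^3$, the variable
$$\sum_{i\text{ light}}(\mathrm G^\times(\tilde\beta-\beta))_i^2+\sum_{i\text{ heavy, outside the core}}(\mathrm G^\times\beta)_i^2$$
has mean at most $2\delta^2$. With positive probability it is at most $4\delta^2$ and $|J_3|\le4\rho k$. For such an outcome, $\|(\mathrm G^\times\beta)_{S(\beta)}\|\le2\delta+\delta+\kappa\sqrt k/p^2\le4\delta$. This proves the claim.

*The dichotomy.* Write $\mathrm H_I\nu/\|\mathrm H_I\nu\|=\mathrm X\beta$ with $\beta$ supported in $I$, so that $\|\beta\|^2\le\kappa$. Put $S_0=I$ and $S_{j+1}=S_j\cap S(\beta_{S_j})$. For some $1\le j\le M$ we have $\|\beta_{S_j\setminus S_{j+1}}\|\le\delta$. Let $S=S_j$. Then $I\setminus S$ lies in a member of $\mathcal U_k$, and
$$|\beta_S'\mathrm G^\times\beta|\le4\delta\sqrt\kappa,\qquad|\beta_S'\mathrm G^\times\beta_S|\le4\delta\sqrt\kappa+\delta\kappa^{3/2}.$$
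Expanding $\|\mathrm X\beta-\mathrm X\beta_S\|^2\ge0$ yields
$$\sum_{B\subseteq S}\|\mathrm X\beta_B\|^2\le1+13\kappa^{3/2}\delta,$$
where the sum is over blocks.

Suppose (a) fails. Then $\langle\mathrm X\beta_S,\nu\rangle\ge(x-\kappa\delta)\sqrt{kL}$. For each block $B\subseteq S$, choose $w_B$ in its net with $\langle w_B,\nu\rangle\ge(1-\delta)\|\mathrm H_B\nu\|$. For small $\delta$, the Cauchy–Schwarz inequality gives
$$\sum_{B\subseteq S}\langle w_B,\nu\rangle^2\ge(x-\alpha)^2kL.$$
There are at most $k$ blocks, so those with $\langle w_B,\nu\rangle\ge(x-2\alpha)\sqrt L$ contribute at least $\alpha^2kL$. If there were fewer than $\rho k/D$ of them, their union $J$ would lie in the container of $(J,0)$. We would then have
$$\alpha^2kL\le\kappa^2\|\mathrm H_J\nu\|^2<\kappa^2\delta^2kL,$$
which is false for $\delta<\alpha/\kappa$. Hence (b) holds with $c=\rho/D$. ∎

**PROOF OF THEOREM 2.** It suffices to prove the size bound with $2\eta$ in place of $\eta$. We may assume that $\eta<1/6$ and $\gamma''=\gamma/2+\eta<\gamma'$. We choose $\alpha$ small, and then $\varrho$ small.

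*The pilot.* Draw an independent $\xi\sim\mathrm N_n(0,\mathrm I)$. The vectors $Y_1=Y+\xi/\varrho$ and $Y_2=Y-\varrho\xi$ are independent. Compute $(\hat\theta,\hat I)$ from $Y_1$. With probability at least $1-\epsilon/2$, the bound (2.1) holds with a constant $C_1$ depending on $\epsilon$ and $\varrho$. Condition on such a $Y_1$. Then
$$\tilde Y=\frac{Y_2-\mathrm X\hat\theta}{\sqrt{1+\varrho^2}}\sim\mathrm N_n(\nu,\mathrm I),\qquad\nu=\frac{\mathrm X(\theta-\hat\theta)}{\sqrt{1+\varrho^2}}.$$
The events used below have conditional probability $1-o(1)$, uniformly in the indicated $\nu$.

*A chi-square statistic.* Let $T$ be the squared norm of the projection of $\tilde Y$ on $\operatorname{col}(\mathrm X)$, minus $\operatorname{rank}(\mathrm X)$. It has mean $\|\nu\|^2$ and variance $2\operatorname{rank}(\mathrm X)+4\|\nu\|^2$. Put $R_0=T\,\mathbb 1\{T>p^{\gamma/2+\eta/4}\}$. By Chebyshev's inequality, $R_0\le2\|\nu\|^2$. Also $R_0\ge\|\nu\|^2/2$ if $\|\nu\|^2\ge2p^{\gamma/2+\eta/4}$.

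*A scan statistic.* Use the families of Lemma 2. Let $R_1$ be the largest $kL$, with $k\le p^{\gamma''}$, such that $\|\mathrm H_J\tilde Y\|\ge\delta\sqrt{kL}/2$ for some $J\in\mathcal U_k$. Put $R_1=0$ if there is none. Gaussian concentration and a union bound give $\|\mathrm H_J(\tilde Y-\nu)\|\le\delta\sqrt{kL}/4$ for all $k$ and $J\in\mathcal U_k$. Thus $R_1\le C\|\nu\|^2$, and $R_1\ge kL$ in case (a) of Lemma 2.

*Dictionary statistics.* For $b\in\alpha\mathbb N\cap(0,1/2)$, take $f,F$ from Lemma 1 and put
$$T_b=\sum_{w\in\mathcal W}f(\langle w,\tilde Y\rangle).$$
Suppose $\|\nu\|^2\le p^{\gamma''}$. Write $v_w=\langle w,\nu\rangle$, and let $\mathcal W'$ index the $\lfloor p^{\gamma'}\rfloor$ largest values of $|v_w|$. By (4.8), the remaining values are $O(p^{-(\gamma'-\gamma'')/2})$.

Fix an integer $j_0\ge\max(2,2/\gamma')$. Take $m$ in Lemma 1 so large that $|F^{(j)}(v_w)|\le1/p$ for $w\notin\mathcal W'$ and $0\le j<j_0$. Then
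$$0\le\mathrm ET_b\le C\|\nu\|^2/L+C.$$
By Mehler's formula,
$$\operatorname{Var}T_b=\sum_{j\ge1}\frac1{j!}\sum_{w,w'}F^{(j)}(v_w)F^{(j)}(v_{w'})\langle w,w'\rangle^j.$$
For $j\ge j_0$, the matrix $(\langle w,w'\rangle^j)$ has uniformly bounded absolute row sums, by (4.8) with $y=w$. For $j<j_0$, it is positive semidefinite. Its restriction to $\mathcal W'$ has bounded norm, by (4.8) and Schur's product inequality, and the coefficients outside $\mathcal W'$ have bounded $\ell_1$-norm. Hence (4.7) and Lemma 1(iii) give
$$\operatorname{Var}T_b\le C+C\sum_w\mathrm Ef(v_w+Z)^2\le C\big(p^{2b+3\alpha}+p^{b+3\alpha}\mathrm ET_b\big).$$
We may therefore assume that $|T_b-\mathrm ET_b|\le(\mathrm ET_b+p^{b+4\alpha})/4$ for all grid points $b$.

Call $b$ *active* if $T_b\ge p^{b+4\alpha}$. The preceding bounds have two consequences:

- If $b$ is active, then $LT_b\le C\|\nu\|^2$, and in particular $\|\nu\|^2\ge p^b$.
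- If $\mathrm ET_b\ge2p^{b+4\alpha}$, then $b$ is active and $T_b\ge\mathrm ET_b/2$.

Let $\hat b$ be the largest active grid point, with empty maxima taken to be zero. Define
$$R_2=\min\Big(p^{\gamma''},\,L\max_{b\text{ active}}T_b\Big),\qquad R_3=p^{\bar A(\hat b+\alpha)+\eta}.$$
Our ball has center $\mathrm X\hat\theta$ and squared radius
$$\hat\rho^2=C_2\big(\Lambda(|\hat I|)+R_0+R_1+R_2+R_3\big).$$

*Size.* Let $r^2(\theta)\le p^b$. If $\|\nu\|^2>p^{\gamma''}$, all four statistics are at most $C\|\nu\|^2$. Otherwise, the first three are at most $C\|\nu\|^2$, and $\hat b\le b+\alpha$. Since $A$ is Lipschitz, $R_3\le p^{\bar A(b)+2\eta}$ for small $\alpha$. Now apply (2.1).

*Coverage.* Let $\theta\in\Theta_{\rm eb}(t,\tau)$ and $k=|I_o|$. The squared error of the center is at most $C_1(1+t)\Lambda(k)$. It suffices to show that one of the five terms in $\hat\rho^2/C_2$ is at least $c\Lambda(k)$, and then to take $C_2$ large.

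This is immediate if $|\hat I|\ge\varrho k$. Otherwise, put $I=I_o\cup\hat I$. By the definition of the oracle,
$$\|\mathrm H_I\mathrm X(\theta-\hat\theta)\|^2\ge\|(\mathrm I-\mathrm H_{\hat I})\mathrm X\theta\|^2-\|(\mathrm I-\mathrm H_{I_o})\mathrm X\theta\|^2\ge\tau\big(\Lambda(k)-\Lambda(\varrho k)\big).$$
Here $\Lambda(\varrho k)\le\varrho\log(e/\varrho)\Lambda(k)$ and $\Lambda(k)\le\Lambda(|I|)\le(1+\varrho)\Lambda(k)$. Thus, for small $\varrho$,
$$\|\mathrm H_I\nu\|^2\ge(\sqrt\tau-\alpha)^2\Lambda(|I|).$$

Write $|I|=p^a$ and $x_a=\sqrt{\tau(1-a)}$. If $a>\gamma/2+\eta/2$ or $\|\nu\|^2>p^{\gamma''}$, then $R_0$ suffices. Otherwise, apply Lemma 2 with $x=x_a-\alpha$. In case (a), $R_1$ suffices. In case (b), at least $cp^a$ of the values $|v_w|$ are at least $(x_a-3\alpha)\sqrt L$. There remain two ranges of $a$.

Suppose first that $a\le b^*+\eta/2$, so that $a\le\bar b+\eta/2$. Lemma 1(ii) and (4.4) give
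$$\mathrm ET_b\ge cp^{b+\psi_b(a)-6\alpha}.$$
Take $22\alpha<(1-\tau/2)\eta$. Then every grid point with $A(b)+\eta/2<a$ is active. The point $\hat b+\alpha$ is either inactive or at least $1/2$, so $a\le\bar A(\hat b+\alpha)+\eta/2$. Thus $R_3\ge p^{a+\eta/2}\ge\Lambda(|I|)$.

Suppose finally that $a>b^*+\eta/2$. Put $\mu(1/2)=0$. By Corollary 1, the continuous function $x_a-\mu(\min(a,1/2))$ is positive on $[b^*+\eta/2,2/3]$. For small $\alpha$, uniformly in $a$, there is therefore a grid point $b\le a-5\alpha$ with $\mu(b)+\alpha\le x_a-3\alpha$. Lemma 1(ii) gives $\mathrm ET_b\ge cp^a$. So $b$ is active and $R_2\ge cp^aL$, as required. ∎

### 4.3. Optimality

**PROOF OF THEOREM 3.** Choose $a$ with $\max(b,\bar A(b)-\eta)<a<\bar A(b)$. Then $a<\gamma/2$ and $\psi_b(a)<0$. Choose $x_0>0$ and $0<\delta<b$ such that
$$\tau(1-a)<x_0^2<2(1-a),\qquad a-b+U_b(x_0)\le-2\delta.$$
In particular, $x_0<\mu(b)$. Put $v_0=x_0\sqrt L$ and $v_1=\mu(b)\sqrt L$. Let $\lambda$ be the probability measure with density $3v_1^3v^{-4}$ on $[v_1,\infty)$, and let
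$$m=\phi+p^{b-1}\lambda*\phi.$$

*An extrapolation inequality.* We claim that, for continuous compactly supported $f$ and $F=f*\phi$,
$$|F(v_0)|\le\Delta\max\Big\{p^{1/2-b}\|f\|_{L_2(m)},\ \sup_{v\ge v_1}\frac{|F(v)|}{v^2}\Big\},\qquad\Delta=CLp^{U_b(x_0)}.\tag{4.10}$$
Normalize the maximum to one. The Cauchy–Schwarz inequality gives
$$|F(z)|\le p^{b-1/2}e^{|z|^2/2},\qquad|F(z)|\le e^{y^2/2}\Big(\int f^2\phi_x\Big)^{1/2}.$$
For $x\ge v_1+1$, Jensen's inequality gives $\phi_x\le C\int_{x-1}^{x+1}\phi_v\,dv\le Cx^4\,\lambda*\phi$. For such $x$, therefore, $|F(z)|\le Cx^2p^{b/2}e^{y^2/2}$.

The first bound proves (4.10) if $x_0\le x_1$. Otherwise, consider the function
$$\log|F(z\sqrt L)|-2\log|1+z|-LU_b(z)$$
on the domain $\Omega$ from the proof of Theorem 1. It is subharmonic. It is bounded above, because $|F(z)|\le\|f\|_\infty e^{y^2/2}$ and $U_b-y^2/2$ is bounded below. On $\Gamma_1$, $\Gamma_2$, their conjugates and the ray $[\mu(b),\infty)$, it is at most $\log(CL)$. The maximum principle proves (4.10).

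*Two priors.* Apply the Hahn–Banach theorem to (4.10) in $L_2(m)\oplus C_0[v_1,\infty)$. We obtain a signed measure $\omega$ on $[v_1,\infty)$ such that $d_0=\phi_{v_0}-\omega*\phi$ satisfies
$$\int v^2\,d|\omega|\le\Delta,\qquad\int d_0^2/m\le\Delta^2p^{1-2b}.$$
Put $d=d_0-\phi\int d_0$. Since $\phi\le m$ and $\int m\le2$, we have $\int d^2/m\le9\Delta^2p^{1-2b}$.

Define probability measures $\Pi_0,\Pi_1$ by their parts away from zero, which are respectively
$$p^{b-1-\delta}\lambda+2p^{a-1}\omega^+\qquad\text{and}\qquad p^{b-1-\delta}\lambda+2p^{a-1}(\omega^-+\delta_{v_0}).$$
Here $\delta_{v_0}$ is a point mass. Then $(\Pi_1-\Pi_0)*\phi=2p^{a-1}d$ and $\Pi_0*\phi\ge p^{-\delta}m$. Consequently,
$$p\,\chi^2(\Pi_1*\phi,\Pi_0*\phi)\le36p^{\delta+2(a-b)}\Delta^2\to0.$$
In the sequence model $W\sim\mathrm N_p(\theta,\mathrm I)$, the two product priors thus give marginal laws at total variation distance $o(1)$.

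Under $\Pi_0^{\otimes p}$, we have $\mathrm Es(\theta)\le2p^{b-\delta}$. Hence $r^2(\theta)\le p^b$ with probability $1-o(1)$, for every design.

Under $\Pi_1^{\otimes p}$, with probability $1-o(1)$, there are $(2+o(1))p^a$ coordinates equal to $v_0$ and $o(p^a)$ other nonzero coordinates, all larger than $v_0$. Let $s=s(\theta)$. By Remark 1, for $|I|=j<s$,
$$\|(\mathrm I-\mathrm H_I)\mathrm X\theta\|^2\ge(1-o(1))(s-j)v_0^2>\tau(s-j)\log(ep/s)\ge\tau(\Lambda(s)-\Lambda(j)).$$
Other sets of size $s$ have positive bias, and larger sets have a larger penalty. So the support is the unique $\tau$-oracle, and $\theta\in\Theta_{\rm eb}(0,\tau)$.

*The second prior cannot be localized.* In the sequence model under $\Pi_1^{\otimes p}$,
$$\sup_{\tilde\theta}\mathrm P(\|\tilde\theta-\theta\|^2\le5p^a)\to0,\tag{4.11}$$
where the supremum is over all estimators. Indeed, on this event and for $\theta$ as above, the set $\{i:\tilde\theta_i>v_0/2\}$ has at most $4p^a$ elements. At least $p^a$ of them have $\theta_i=v_0$.

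On the other hand, the expected number of $i$ with $\theta_i=v_0$ and $W_i>v_0+L^{1/4}$ is $o(p^a)$. If $W_i\le v_0+L^{1/4}$, then
$$\mathrm P(\theta_i=v_0\mid W)\le4p^{a-1}e^{v_0W_i-v_0^2/2}\le p^{a-1+x_0^2/2+o(1)}=o(1).$$
Thus any data-dependent set of size at most $4p^a$ contains $o(p^a)$ such indices in expectation. This proves (4.11).

*Transfer to regression.* For orthonormal columns, $W=\mathrm X'Y$ is sufficient. For the Gaussian design, let $\mathrm Q_\theta$ be the joint law of
$$Y\sim\mathrm N_n(0,\mathrm I),\qquad\mathrm X=n^{-1/2}\Big(\frac Y{\|Y\|}\theta'+\mathrm N\Big),$$
where $\mathrm N$ is an independent matrix of standard normal entries. Under $\mathrm Q_\theta$, the statistic $\sqrt n\,\mathrm X'Y/\|Y\|\sim\mathrm N_p(\theta,\mathrm I)$ is sufficient.

Put $\sigma_\theta^2=1+\|\theta\|^2/n$. Under the regression law, $Y\sim\mathrm N_n(0,\sigma_\theta^2\mathrm I)$. Given $Y$, the rows of $\sqrt n\,\mathrm X$ are independent and normal, with means $Y_j\theta/(\sqrt n\,\sigma_\theta^2)$ and covariance $\mathrm I-\theta\theta'/(n\sigma_\theta^2)$. For $\|\theta\|^2\le n$, the Kullback–Leibler divergence of this law from $\mathrm Q_\theta$ is therefore
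$$O\big(n(\sigma_\theta^2-1)^2\big)+\frac{\|\theta\|^2}2\,\mathrm E\Big(\frac{\|Y\|}{\sqrt n\,\sigma_\theta^2}-1\Big)^2=O\Big(\frac{\|\theta\|^2+\|\theta\|^4}n\Big).$$
Under either prior, $\mathrm E\|\theta\|^2\le Cp^aL=o(\sqrt n)$. Hence both the total variation bound and (4.11) hold for the observation $(\mathrm X,Y)$. By Markov's inequality, they also hold conditionally on $\mathrm X$, outside a set of designs of probability $o(1)$.

*Conclusion.* Fix such a design, satisfying also the isometry property of Remark 1. Consider a ball with the stated coverage. Let $\mathrm X\tilde\theta$ be a point nearest to its center subject to $s(\tilde\theta)\le3p^a$. If the ball covers a $3p^a$-sparse $\theta$ and $\hat\rho^2\le p^a$, then $\|\mathrm X(\tilde\theta-\theta)\|\le2\hat\rho$, so $\|\tilde\theta-\theta\|^2\le5p^a$.

By (4.11), $\hat\rho^2>p^a$ with probability at least $1-\epsilon-o(1)$ under the second prior. The total variation bound gives the same conclusion under the first prior, which concentrates on $\{r^2(\theta)\le p^b\}$. Since $a>\bar A(b)-\eta$, the theorem follows. ∎
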